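# Parametric-Rate Recovery and Posterior Normality for the Ranked Atoms of the Beta Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

A beta process model explains data by infinitely many latent features. We show that the leading features and their weights can nevertheless be learned at the parametric rate, in any fixed dimension. The main result is a Bernstein–von Mises theorem for the linear-Gaussian latent feature model, with Gaussian features and a non-atomic prior on the noise variance. For all hyperparameters, the posterior of any fixed number of the largest atoms is asymptotically normal with the efficient covariance, in probability over truths drawn from the prior. In the same sense, the rate $N^{-1/2}$ holds for the stable-beta prior and for beta process factor analysis. We also treat every fixed truth with exponentially decaying weights, slowly growing features and non-proportional atoms. There, a logarithmically truncated posterior recovers each atom at the rate $N^{-1/2}\log N$, up to an exchange of presence and absence. The proofs read the atoms off the complex zeros of the moment generating function.

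## 1 INTRODUCTION

The beta process (Hjort, 1990) became a standard prior for latent features after Thibaux and Jordan (2007) connected it with the Indian buffet process (Ghahramani and Griffiths, 2005). Teh et al. (2007) listed its atoms in decreasing order of weight for one value of the concentration parameter. Zhang et al. (2025) covered all values with the truncated inverse-Lévy measure representation (TILe-Rep), gave algorithms that report the largest atoms, and suggested that posterior consistency might follow. We ask whether the posterior finds these atoms, how fast it does so, and whether its uncertainty can be trusted.

To our knowledge, the existing recovery results assume finitely many true features at each sample size. Chen et al. (2016) and Li et al. (2019) obtained contraction rates for a similarity matrix. Ohn and Kim (2022) recovered the number of factors in a sparse factor model. The spectral methods of Tung et al. (2017) estimate linearly independent features. A draw from the prior is very different: it has infinitely many features, and they are dense in the observation space.

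Mixture models suggest that recovery should then be slow. For Gaussian Dirichlet process mixtures, the general rates for the mixing measure are logarithmic (Nguyen, 2013), and the nearly parametric rates of Ascolani (2026) require a finite truth. Semiparametric Bernstein–von Mises theorems (Bickel and Kleijn, 2012; Castillo and Rousseau, 2015; Franssen et al., 2024) need control of a least favourable direction, and no such direction was available here.

Latent features behave differently, because each one forces the moment generating function to vanish on a family of complex hyperplanes, whatever the other features are. We use this to obtain three results.

(i) At a truth with non-proportional atoms and all exponential moments, the Hellinger distance controls each atom linearly, up to a sign symmetry. For exponentially decaying weights and slowly growing features, this gives nearly parametric posterior contraction (Theorems 1 and 2).

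(ii) For truths drawn from the prior, the ranked atoms themselves are recovered at the rate $N^{-1/2}$ in three standard models (Theorem 3).

(iii) For such truths in the linear-Gaussian model, with a non-atomic prior on the noise variance, their posterior is asymptotically normal and efficient (Theorem 4).

Section 2 fixes the models. Section 3 treats recovery and Section 4 treats posterior normality. Section 5 lists limitations, and the appendix contains the proofs.

## 2 BETA PROCESS AND RELATED MODELS

Let $\alpha,\gamma>0$ and $\lambda=\alpha\gamma$. The weights $J_1>J_2>\cdots$ of the beta process are the ranked points of a Poisson process with intensity $\gamma\rho$, where
$$\rho(dw)=\alpha w^{-1}(1-w)^{\alpha-1}dw,\qquad 0<w<1.$$
The first $K$ of them have the law
$$\exp(-\gamma\rho(x_K,1))\prod_{k=1}^K\gamma\rho(dx_k),\qquad 1>x_1>\dots>x_K>0. \tag{1}$$
The stable-beta process (Teh and Görür, 2009) instead has intensity proportional to $w^{-1-\xi}(1-w)^{\alpha+\xi-1}dw$, with $0<\xi<1$ and $\alpha>-\xi$.

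The features $\Phi_k\in\mathbb R^D$ are i.i.d. $\mathcal N(0,\sigma_\phi^2\mathbf I_D)$, independent of the weights. The noise variance $v>0$ has an independent prior. We call $\beta_k=(J_k,\Phi_k)$ an atom, and write
$$\vartheta=(v,\beta_1,\beta_2,\dots),\qquad \ell_k=\log\frac{1-J_k}{J_k}.$$
The prior of $\vartheta$ is $\Pi$. The TILe-Rep prior $\Pi_K$ keeps only the first $K$ atoms.

Take independent variables $z_{nk}\sim\mathrm{Ber}(J_k)$, $w_{nk}\sim\mathcal N(0,1)$ and $\varepsilon_n\sim\mathcal N(0,\mathbf I_D)$. The linear-Gaussian latent feature model is
$$X_n=\sum_k z_{nk}\Phi_k+\sqrt v\,\varepsilon_n. \tag{2}$$
The beta process factor analysis model (Paisley and Carin, 2009) is
$$X_n=\sum_k z_{nk}w_{nk}\Phi_k+\sqrt v\,\varepsilon_n. \tag{3}$$
In (3) the sign of $\Phi_k$ is irrelevant, and we make its first coordinate positive.

Only $\mathbf X=(X_1,\dots,X_N)$ is observed, and $D\ge1$ is fixed. We write $f_\vartheta$ for the density of one observation and $\mathbb P_\vartheta$ for the sampling law. We write $\mathbb P$ for the joint law of $\vartheta\sim\Pi$ and the observations. The Hellinger distance is $h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$.

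## 3 RECOVERY OF THE ATOMS

### 3.1 Zeros of the Moment Generating Function

For $s\in\mathbb C^D$, let $s\cdot x=\sum_j s_jx_j$. Whenever $X$ has all exponential moments,
$$M(s):=\mathbb E_\vartheta e^{s\cdot X}=e^{v\,s\cdot s/2}Q(s),\qquad Q(s)=\prod_k(1-J_k)\big(1+e^{u_k(s)}\big). \tag{4}$$
Here $u_k(s)=s\cdot\Phi_k-\ell_k$ in model (2), and $u_k(s)=(s\cdot\Phi_k)^2/2-\ell_k$ in model (3). The zero set of $M$ is therefore the union of the sets
$$\mathcal Z_k=\{s:\ u_k(s)=i\pi q\text{ for some odd integer }q\}.$$
Each $\mathcal Z_k$ is a union of hyperplanes and depends on $\beta_k$ alone. Zeros are a classical tool for factorising probability laws (Linnik and Ostrovskii, 1977). Here they also yield stability and efficiency.

### 3.2 Fixed Truths

In model (2), replacing $(J_k,\Phi_k)$ by $(1-J_k,-\Phi_k)$ exchanges presence and absence. This only translates the data, and an extra atom with weight close to one almost undoes the translation. Accordingly, we measure the distance between two atoms by
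$$\min_\pm|(\ell,\Phi)\pm(\ell',\Phi')|.$$

A parameter of model (2), with finitely or infinitely many atoms, is called *regular* if:

- $0<J_k<1$ and $\Phi_k\neq0$ for every atom;
- $\sum_kJ_ke^{A|\Phi_k|}<\infty$ for every $A>0$;
- the vectors $(\ell_k,\Phi_k)\in\mathbb R^{D+1}$ are pairwise non-proportional.

Neither linear independence nor quantitative separation is required.

**Theorem 1.** *Let $\vartheta_0$ be regular. Fix one of its atoms $\beta_k^0$ and a number $R>0$. There are $C,\epsilon_0>0$ such that every parameter $\vartheta$ of model (2) with finitely many atoms and $h(f_\vartheta,f_{\vartheta_0})\le\epsilon$, where $0<\epsilon\le\epsilon_0$, satisfies the following.*

*(a) Exactly one atom of $\vartheta$ lies within $C\epsilon$ of $\beta_k^0$.*

*(b) Every atom of $\vartheta$ with $|\ell|\le R$ and $|\Phi|\ge1/R$ lies within $C\epsilon$ of an atom of $\vartheta_0$.*

The constants do not depend on the number or size of the atoms of $\vartheta$. Thus a feature cannot be split into nearby copies, although a mixture component can.

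**Theorem 2.** *Let the data follow model (2) with a regular $\vartheta_0$ whose ranked atoms satisfy $J_k^0\le C_0e^{-c_0k}$ and $|\Phi_k^0|^2\le C_0\log(k+1)$. Use the TILe-Rep prior with any $\alpha,\gamma,\sigma_\phi$ and with $K=K_N\ge c_0^{-1}\log N$. Give $v$ a positive continuous density on a compact subinterval of $(0,\infty)$ containing $v_0$. Suppose that*
$$\Lambda_N\to\infty,\qquad \epsilon_N:=\Lambda_N\sqrt{K_N\log N/N}\to0.$$
*Then, for each $k$ and $R$, the posterior probability that (a) and (b) hold with $\epsilon=\epsilon_N$ tends to one in $\mathbb P_{\vartheta_0}$-probability.*

For $K_N\asymp\log N$, the rate is $N^{-1/2}\log N$. Almost every draw from any beta process with Gaussian features satisfies the assumptions on the atoms, for some $c_0,C_0>0$.

### 3.3 Truths Drawn from the Prior

For prior-typical truths, both the logarithm and the sign ambiguity disappear. Fix $r\ge1$ and let $T=T(\vartheta)=(\beta_1,\dots,\beta_r)$ be the $r$ largest atoms.

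**Theorem 3.** *Consider model (2) with a beta or stable-beta prior, or model (3) with a beta process prior. For all hyperparameters, any prior on $v$ and any $\Lambda_N\to\infty$,*
$$\Pi\big(\vartheta':|T(\vartheta')-T(\vartheta)|>\Lambda_N/\sqrt N\ \big|\ \mathbf X\big)\to0\quad\text{in }\mathbb P\text{-probability}.$$

## 4 POSTERIOR NORMALITY

### 4.1 Efficient Information

Let $S_k$ be the score vector of $\beta_k$, and put $S=(S_1,\dots,S_r)$. Let $\mathcal T$ be the closed span in $L^2(f_\vartheta)$ of the constants and the components of all $S_k$ with $k>r$. The efficient score, information and influence function are
$$\tilde S=S-\mathrm{Proj}_{\mathcal T}S,\qquad \mathcal I_\vartheta=\mathbb E_\vartheta\tilde S\tilde S^{\top},\qquad g_\vartheta=\mathcal I_\vartheta^{-1}\tilde S.$$
Lemma 2 shows that $\mathcal I_\vartheta$ is almost surely invertible. Its inverse is the increasing limit, as $m\to\infty$, of the Cramér–Rao bounds for $T$ when $v$ and all atoms after the $m$-th are known.

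### 4.2 The Bernstein–von Mises Theorem

**Theorem 4.** *Consider model (2) with a beta process prior, any $\alpha,\gamma,\sigma_\phi>0$, and a non-atomic prior on $v$. For every fixed $r$,*
$$\Big\|\Pi(T\in\cdot\mid\mathbf X)-\mathcal N\Big(T(\vartheta)+\frac1N\sum_{n=1}^Ng_\vartheta(X_n),\ \frac1N\mathcal I_\vartheta^{-1}\Big)\Big\|_{TV}\to0 \tag{5}$$
*in $\mathbb P$-probability. The same holds for a fixed known $v$, except possibly for countably many values of $v$.*

Consequently, let $C_N$ be the equal-tailed credible interval of level $p$ for a coordinate $T_j$. Then
$$\int\big|\mathbb P_\vartheta(T_j\in C_N)-p\big|\,\Pi(d\vartheta)\to0. \tag{6}$$
Bayes' theorem gives the right coverage only on average over $\vartheta$. Statement (6) gives it at each truth outside a set of vanishing prior mass. This can fail for infinite-dimensional targets even when the truth is drawn from the prior (Cox, 1993; Freedman, 1999).

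The main step is to show that the estimating equations $\mathbb E_\vartheta e^{s\cdot X}=0$, $s\in\mathcal Z_k$, contain all the information about $T$. This is a weighted version of spectral synthesis for mean-periodic functions (Schwartz, 1947). We prove it at the price of an arbitrarily small increase in the noise variance, and remove that increase by monotonicity.

### 4.3 Truncated Posterior

**Corollary 5.** *Under the assumptions of Theorem 4, suppose $K_N\ge(\alpha\gamma+\delta)\log N$ for some $\delta>0$. Then (5) and (6) also hold for the TILe-Rep posterior $\Pi_{K_N}(\cdot\mid\mathbf X)$, with the data still generated by the untruncated model.*

## 5 DISCUSSION

The limit in (5) depends on the true atoms and noise variance, but not on the hyperparameters used for fitting. Since the convergence is in probability, it persists when the truth is drawn from any law that is absolutely continuous with respect to $\Pi$.

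The results have several limitations. Theorems 3 and 4 are not statements about every fixed truth. Theorem 2 is, but it loses a logarithm, allows the sign symmetry, and says nothing about atoms with extreme weights or tiny features. No result is uniform in the rank or the dimension. We do not know whether the exceptional noise variances in Theorem 4 exist, or whether normality holds in the other two settings of Theorem 3. Finally, all statements concern exact posteriors and not the convergence of a sampler.

## A MISSING PROOFS

Constants may change from line to line and may depend on the true parameter.

### A.1 Proof of Theorem 1

Take finite parameters $\vartheta_n$ with $h(f_{\vartheta_n},f_{\vartheta_0})\le\epsilon_n\to0$. By contradiction, it suffices to prove two claims for every such sequence.

- Some atom of $\vartheta_n$ is at distance $O(\epsilon_n)$ from $\beta_k^0$, and no second atom converges to $\beta_k^0$ along a subsequence.
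- Any sequence of atoms as in (b) has a subsequence at distance $O(\epsilon_n)$ from one true atom.

For $\varphi\ge0$ we have
$$\int\varphi f\le2\int\varphi f'+2h(f,f')^2\sup\varphi. \tag{S.1}$$
We also use the Lévy and Hoffmann-Jørgensen inequalities (Ledoux and Talagrand, 1991, Propositions 2.3 and 6.7). For a sum $Y=\sum_jY_j$ of independent symmetric vectors, they state that
$$\Pr(\max_j|Y_j|>x)\le2\Pr(|Y|>x),$$
$$\Pr(|Y|>2x+y)\le4\Pr(|Y|>x)^2+\Pr(\max_j|Y_j|>y).$$

**Step 1: control of exponential moments.** The truth has all exponential moments. Hence there are $t_n=o(\log(1/\epsilon_n))$ with $\mathbb P_{\vartheta_0}(|X|>t_n)\le\epsilon_n^2$. By (S.1), $\mathbb P_{\vartheta_n}(|X|>t_n)\le4\epsilon_n^2$. Lévy's inequality, applied to the difference of two independent observations, gives
$$1-\prod_{j:|\Phi_j|>2t_n}\big(1-2J_j(1-J_j)\big)\le16\epsilon_n^2 .$$
The atoms in this product therefore satisfy $\sum_j\min(J_j,1-J_j)=O(\epsilon_n^2)$.

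Freeze their indicators at the more likely values, and call the resulting observation $X^*$. Its law is still within $O(\epsilon_n)$ of $f_{\vartheta_0}$ in Hellinger distance. Atoms with bounded $\ell$ are not frozen for large $n$.

Let $Y$ be the difference of two independent copies of $X^*$, so that $\Pr(|Y|>2t_n)=O(\epsilon_n^2)$. Its non-Gaussian summands have norm at most $2t_n$, and its Gaussian part can be split into arbitrarily small pieces. Iterating the Hoffmann-Jørgensen inequality with $y=2t_n$ gives
$$\Pr(|Y|>2^{j+2}t_n)\le(C\epsilon_n^2)^{2^j},\qquad j\ge0.$$
For every $A$, it follows that
$$\mathbb E\big[e^{A|Y|};|Y|>4t_n\big]\le\sum_{j\ge0}\big(Ce^{8At_n}\epsilon_n^2\big)^{2^j}\to0 .$$
By (S.1), the expectation over $\{|Y|\le4t_n\}$ is at most $C+C\epsilon_n^2e^{4At_n}$. The laws of $X^*$ are tight, so $\mathbb Ee^{A|X^*|}$ is bounded as well.

Let $M_n$ and $M_0$ be the moment generating functions of $X^*$ and of the truth. The Cauchy–Schwarz inequality now gives
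$$M_n-M_0=O(\epsilon_n)\quad\text{uniformly on compact subsets of }\mathbb C^D. \tag{S.2}$$
The zeros of $M_n$ are the hyperplanes of the unfrozen atoms.

**Step 2: locating an atom.** By regularity, the real hyperplanes $\{a:a\cdot\Phi_j^0=\ell_j^0\}$ are distinct. Choose $s_*$ with $s_*\cdot\Phi_k^0=\ell_k^0+i\pi$ whose real part lies on none of the others. Put $e=\Phi_k^0/|\Phi_k^0|$, and consider the points $s_*+w+ze$ with $w\cdot e=0$ and $|w|,|z|\le\delta$.

For small $\delta$, the function $M_0$ equals $z$ times a non-vanishing function on this set. By (S.2) and Rouché's theorem, for each $w$ the function $M_n$ has exactly one zero $z_n(w)$ in $|z|\le\delta$, counted with multiplicity. Moreover $z_n(w)=O(\epsilon_n)$, uniformly in $w$.

The zero for $w=0$ lies on a hyperplane $s\cdot\Phi=\ell+i\pi q$ of some atom of $\vartheta_n$, with $q$ odd. We have $\mu:=\Phi\cdot e\ne0$, since otherwise the whole line would consist of zeros. By continuity in $w$, this hyperplane supplies the zero for every $w$:
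$$z_n(w)=\frac{\ell+i\pi q-(s_*+w)\cdot\Phi}{\mu}.$$
Varying $w$ gives $\Phi/\mu=e+O(\epsilon_n)$. Setting $w=0$ then gives
$$\frac{\ell+i\pi q}{\mu}=\frac{\ell_k^0+i\pi}{|\Phi_k^0|}+O(\epsilon_n).$$
Taking imaginary and real parts, we obtain $(\ell,\Phi)/q=(\ell_k^0,\Phi_k^0)+O(\epsilon_n)$.

Suppose $|q|\ge3$ along a subsequence. The zeros of this atom on the line $s_*+ze$ then have spacing $2\pi/|\mu|<\pi/|\Phi_k^0|$. One of them is $z_n(0)+iy$ with $y|\Phi_k^0|\in[\pi/2,3\pi/2]$. But $M_0(s_*+iye)\ne0$ on that segment, which contradicts (S.2). Thus $q=\pm1$.

A second atom converging to $\beta_k^0$ would give a second zero in $|z|\le\delta$. This proves the first claim.

**Step 3: no spurious atom.** Take atoms as in (b). If $|\Phi|\to\infty$, their zeros $(\ell+i\pi)\Phi/|\Phi|^2$ tend to $0$, contradicting $M_0(0)=1$. Hence a subsequence converges to some $(\ell,\Phi)$ with $\Phi\ne0$.

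By (S.2), $M_0$ vanishes on $\{s\cdot\Phi=\ell+i\pi\}$, so this is a hyperplane of some true atom $j$. On a transversal line through a generic point of it, $M_0$ has a simple zero. Both the given atom and the atom matched with $j$ in Step 2 contribute a zero converging to that point. By Rouché's theorem they are the same atom. ∎

### A.2 Proof of Theorem 2

Put $\bar\epsilon^2=K\log N/N$. If the truth is finite, pad it with atoms $J_k^0=0$, $\Phi_k^0=0$. Let $B$ be the event that $|v-v_0|\le1/N$ and, for all $k\le K$,
$$N^3(J_k-J_k^0)\in[K-k+\tfrac12,\,K-k+1],\qquad|\Phi_k-\Phi_k^0|\le1/N .$$
These weights are decreasing. On $B$, the density in (1) is at least $N^{-C}c^K$. Therefore $\Pi_K(B)\ge e^{-CK\log N}$.

Revealing the indicators can only increase the Kullback–Leibler divergence. So, on $B$,
$$\mathrm{KL}(f_{\vartheta_0},f_\vartheta)\le C\sum_{k\le K}(J_k-J_k^0)+CN^{-2}+C\,\mathbb E_{\vartheta_0}\Big|\sum_{k>K}z_{1k}\Phi_k^0\Big|^2\le C\bar\epsilon^2 .$$
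Jensen's and Markov's inequalities now give
$$\int\prod_{n=1}^N\frac{f_\vartheta}{f_{\vartheta_0}}(X_n)\,d\Pi_K\ge\exp\{-O_P(N\bar\epsilon^2)\}.$$

The set $\{\max_k|\Phi_k|\le N\}$ has a complement of prior mass at most $CKe^{-cN^2}$. The map $\vartheta\mapsto f_\vartheta\in L^1$ is Lipschitz in each coordinate, with a common constant. Hence this set has Hellinger entropy $O(K\log N)=O(N\bar\epsilon^2)$ at radius $\bar\epsilon$.

Under this entropy bound, Theorem 7.1 of Ghosal et al. (2000) provides tests with vanishing type I error. Their type II error is at most $e^{-cN\epsilon_N^2}$ against members of the set at distance greater than $\epsilon_N$. Since $\epsilon_N/\bar\epsilon\to\infty$, the posterior mass of $\{h>\epsilon_N\}$ tends to zero. Theorem 1 completes the proof. ∎

### A.3 Identifiability and Dual Functions

In this subsection and the next, we work in any of the three settings of Theorem 3.

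For the beta process, the $\ell_k$ form a Poisson process of intensity $\lambda(1+e^{-\ell})^{-\alpha}d\ell$. Thus, almost surely,
$$\ell_k\sim k/\lambda,\qquad|\Phi_k|=O(\sqrt{\log k}). \tag{S.3}$$
This makes $M$ entire in both models. For the stable-beta prior in model (2), $M$ is entire because $\mathbb E\sum_kJ_ke^{A|\Phi_k|}<\infty$ for all $A$.

Almost surely, the following also hold. No non-empty finite set of features sums to zero. The vectors $(\ell_k,\Phi_k)$ are pairwise non-proportional, and so are the pairs $(\ell_k,\Phi_k\Phi_k^\top)$. We restrict to parameters with these properties.

**Lemma 1.** *The hyperplanes of different atoms are distinct, and $\vartheta\mapsto f_\vartheta$ is injective.*

*Proof.* A hyperplane of $\mathcal Z_k$ determines $(\ell_k,\Phi_k)$ up to a real factor in model (2). In model (3), it determines $(\ell_k,\Phi_k\Phi_k^\top)$ up to a real factor. This proves the first claim and groups the hyperplanes by atom.

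Within a group, the spacing of the imaginary parts fixes the scale. The zeros therefore determine $(\ell_k,\Phi_k\Phi_k^\top)$ in model (3), after which (4) determines $v$.

In model (2), they determine $\pm(\ell_k,\Phi_k)$. Two parameters with the same law thus differ by sign changes on a set $E$ of atoms. This set is finite, because $\ell_k\to+\infty$ for both. The ratio of the two moment generating functions is
$$\exp\Big\{(v'-v)\,s\cdot s/2-s\cdot\sum_{k\in E}\Phi_k\Big\}.$$
Hence $v=v'$ and $E$ is empty. ∎

Doob's theorem states that an identifiable parameter in a standard Borel space is $\mathbb P$-almost surely a measurable function of $(X_1,X_2,\dots)$ (Ghosal and van der Vaart, 2017, Section 6.2). By martingale convergence, every finite-dimensional measurable function of $\vartheta$ has a consistent estimator under $\mathbb P$. An integer-valued one can be estimated exactly with probability tending to one.

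The submodel in which only $\beta_1,\dots,\beta_m$ vary is obtained from a smooth complete-data model by a fixed Markov kernel. Such kernels preserve differentiability in quadratic mean (Le Cam and Yang, 1988), so the scores $S_k$ exist.

For $g\in L^2(f_\vartheta)$, define $\hat g(s)=\mathbb E_\vartheta[g(X)e^{s\cdot X}]$. This transform is entire, determines $g$, and satisfies
$$|\hat g(a+ib)|\le\|g\|\,M(2a)^{1/2}. \tag{S.4}$$
In particular, $\hat S_k=\partial M/\partial\beta_k$.

Let $Q_k$ be the product $Q$ with its $k$-th factor removed. For a real direction $\delta$, let $L=\delta\cdot\partial u_k/\partial\beta_k$. Then
$$\delta\cdot\hat S_k(s)=-(1-J_k)e^{v\,s\cdot s/2}Q_k(s)L(s),\qquad s\in\mathcal Z_k. \tag{S.5}$$
Let $\mathcal E_k$ be the real span of the real and imaginary parts of $x\mapsto e^{s\cdot x}$, for $s\in\mathcal Z_k$.

**Lemma 2.** *Elements of $\mathcal E_k$ have mean zero and are orthogonal to $S_j$ for $j\neq k$. The map $g\mapsto\mathbb E_\vartheta gS_k$ sends $\mathcal E_k$ onto $\mathbb R^{D+1}$.*

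*Proof.* Both $M$ and $\partial M/\partial\beta_j$ contain the $k$-th factor of $Q$, so they vanish on $\mathcal Z_k$. This gives the first claim.

Suppose $\delta$ is orthogonal to the range of the map. By Lemma 1 and (S.5), $L$ vanishes on a hyperplane $\{s\cdot\Phi_k=\zeta\}$ of $\mathcal Z_k$. In model (2), $L=s\cdot\delta\Phi-\delta\ell$. In model (3), $L=\zeta\,s\cdot\delta\Phi-\delta\ell$ on this hyperplane. Thus $\delta\Phi=c\Phi_k$ for a real $c$, and $\delta\ell$ equals $c\zeta$ or $c\zeta^2$, respectively. Since $\zeta$, respectively $\zeta^2$, is not real, $\delta=0$. ∎

Define the space of finite sums
$$\mathcal G=\sum_{k\le r}\mathcal E_k+\sum_{k>r}\{g\in\mathcal E_k:g\perp S_k\}.$$
By Lemma 2, $\mathcal G\perp\mathcal T$. Also, some vector $g'$ with components in $\mathcal G$ satisfies $\mathbb E_\vartheta g'S^\top=\mathbf I$. It follows that $\mathcal I_\vartheta$ is invertible.

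### A.4 Estimating Equations and Proof of Theorem 3

Approaching efficiency through finitely many moment equations is a classical idea (Feuerverger and McDunnough, 1981; Chamberlain, 1987). Here each equation involves only one atom.

**Lemma 3.** *There are statistics $\hat T_N$ such that $\sqrt N(\hat T_N-T)$ is bounded in $\mathbb P$-probability. If the components of $\tilde S$ almost surely lie in the closure $\overline{\mathcal G}$, the statistics can be chosen so that*
$$\sqrt N(\hat T_N-T)=N^{-1/2}\sum_{n=1}^Ng_\vartheta(X_n)+o_{\mathbb P}(1). \tag{S.6}$$

*Proof.* A *design* consists of an integer $m\ge r$, a closed rational ball $B$ of values of $\boldsymbol\beta=(\beta_1,\dots,\beta_m)$ on which no feature vanishes, and a finite sum
$$\psi_{\boldsymbol\beta}(x)=\mathrm{Re}\sum_jc_je^{s_j(\boldsymbol\beta)\cdot x},\qquad s_j(\boldsymbol\beta)=w_j+\frac{\zeta_j-w_j\cdot\Phi_{k_j}}{|\Phi_{k_j}|^2}\,\Phi_{k_j}.$$
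Here $k_j\le m$, and $c_j\in\mathbb C^{m(D+1)}$ and $w_j\in\mathbb C^D$ have rational real and imaginary parts. For a fixed odd $q_j$, we take $\zeta_j=\ell_{k_j}+i\pi q_j$ in model (2), and a continuous square root of twice this number in model (3). Thus $s_j(\boldsymbol\beta)$ is a zero belonging to atom $k_j$ of $\boldsymbol\beta$. There are countably many designs.

Let $\boldsymbol\beta_\vartheta$ denote the true first $m$ atoms, and put $\Psi(\boldsymbol\beta)=\mathbb E_\vartheta\psi_{\boldsymbol\beta}(X)$. Say that a design *fits* $\vartheta$ if:

- $\boldsymbol\beta_\vartheta$ is interior to $B$ and is the only zero of $\Psi$ in $B$;
- the matrix $A=\mathbb E_\vartheta\psi_{\boldsymbol\beta_\vartheta}(S_1,\dots,S_m)^\top$ is invertible.

The function $\psi_{\boldsymbol\beta}$ has mean zero whenever the first $m$ atoms equal $\boldsymbol\beta$. Differentiating this identity gives $\Psi'(\boldsymbol\beta_\vartheta)=-A$.

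The empirical mean of $\psi_{\boldsymbol\beta}$ converges to $\Psi$ in $C^1(B)$. For a fitting design, a minimiser of its norm is therefore eventually a zero, and is consistent. A Taylor expansion shows that this estimator is asymptotically linear, with influence function $A^{-1}\psi_{\boldsymbol\beta_\vartheta}$.

Take any $g'$ with components in $\mathcal G$ and $\mathbb E_\vartheta g'S^\top=\mathbf I$. It involves only the atoms up to some $m$. By Lemma 2, we may append functions dual to $S_{r+1},\dots,S_m$, so that $A=\mathbf I$. Now perturb the coefficients to rational values and take $B$ small. This gives a fitting design whose influence function for $T$ is arbitrarily close to $g'$ in $L^2$.

If $\tilde S$ has components in $\overline{\mathcal G}$, then $g'$ can itself be taken arbitrarily close to $g_\vartheta$. To see this, approximate $g_\vartheta$ from $\mathcal G$ and multiply by the inverse of the resulting matrix $\mathbb E_\vartheta g'S^\top$, which is close to $\mathbf I$.

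The index of the first fitting design is a measurable function of $\vartheta$. So is the index of the first fitting design whose influence function is within $\epsilon$ of $g_\vartheta$. By Doob's theorem, either index can be estimated exactly with probability tending to one. Using the estimated design proves the first claim. Letting $\epsilon\to0$ slowly with $N$ proves the second. ∎

*Proof of Theorem 3.* Let $T'$ be a draw from the posterior. Under $\mathbb P$, the pairs $(T',\mathbf X)$ and $(T,\mathbf X)$ have the same law. Hence $\sqrt N(T'-\hat T_N)$ and $\sqrt N(T-\hat T_N)$ are both bounded in probability, and so is their difference. ∎

### A.5 Growth of the Product

From now on we consider model (2) with the beta process prior. Write $s=a+ib$, and put
$$\kappa=\lambda\sigma_\phi^2/2,\qquad V=v+\kappa,\qquad a_k=\ell_k\Phi_k/|\Phi_k|^2 .$$
The symbol $o(|a|^2)$ denotes a term bounded in modulus by $\eta|a|^2+C_\eta$ for every $\eta>0$. By (S.3), $|a_k|\ge ck/\sqrt{\log k}$ for large $k$.

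**Lemma 4.** *Almost surely, the following hold for every $v>0$.*

*(i) $\log M(a)=V|a|^2/2+o(|a|^2)$.*

*(ii) $\log f_\vartheta(x)\ge-|x|^2/(2V)-o(|x|^2)$.*

*(iii) Let $e_1$ be the first coordinate vector. The average of $\log|Q(s+ze_1)|$ over the complex disc $|z|\le1$ is at least $\kappa|a|^2/2-o(|a|^2)$, uniformly in $b$.*

*(iv) $\log|Q_k(a_k+ib)|\ge\kappa|a_k|^2/2-o(|a_k|^2)$, uniformly in $b$ and $k$.*

*Proof.* By (S.3), there is $n(a)=O(1+|a|^{3/2})$ such that
$$\ell_k-(|a|+1)|\Phi_k|\ge\max\{1,\,k/(2\lambda)\}\quad\text{for all }k>n(a).$$
These later atoms contribute $O(1)$ to every sum below.

Let $Y(a)=\sum_k(a\cdot\Phi_k-\ell_k)_+$. Then $\log Q(a)=Y(a)+O(1+n(a))$. For fixed $a$, Campbell's formula gives
$$\mathbb EY(Ra)\sim\kappa R^2|a|^2/2,\qquad\mathrm{Var}\,Y(Ra)=O(R^3).$$
Apply Chebyshev's inequality and Borel–Cantelli along $R=n^2$, for rational $a$. The functions $R^{-2}Y(R\,\cdot)$ are convex, so their convergence is locally uniform. This gives $Y(a)=\kappa|a|^2/2+o(|a|^2)$ and proves (i).

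For (ii), let $a=x/V$ and $E=\{k:a\cdot\Phi_k>\ell_k\}$. The vector $y=\sum_{k\in E}\Phi_k$ is a subgradient of $Y$ at $a$. Convexity therefore gives $y=\kappa a+o(|a|)$. Hence
$$\sum_{k\in E}\ell_k=a\cdot y-Y(a)=\kappa|a|^2/2+o(|a|^2).$$
The probability that exactly the features in $E$ are active is $\prod_k(1-J_k)\exp(-\sum_{k\in E}\ell_k)$. Multiplying by the noise density at $x-y=va+o(|a|)$ proves (ii).

Let $\omega(t)=-\log\tanh(|t|/2)$. Since $|1+e^u|\ge|1-e^{\mathrm{Re}\,u}|$,
$$\log|Q(a+ib)|\ge\log Q(a)-\sum_j\omega(a\cdot\Phi_j-\ell_j), \tag{S.7}$$
and the same holds for $Q_k$ with the $k$-th term omitted. We have $\omega(t)\le C+\log^+(1/|t|)$ for all $t$, and $\omega(t)\le Ce^{-|t|}$ for $|t|\ge1$.

Borel–Cantelli gives $|\Phi_j\cdot e_1|\ge cj^{-2}$ for all $j$. The disc average of the $j$-th term in (S.7) is therefore $O(\log(j+1))$. Summing over $j\le n(a)$ proves (iii).

For $j\neq k$, conditionally on the weights,
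$$\Pr\big(|a_k\cdot\Phi_j-\ell_j|\le(jk)^{-2}\big)\le C(jk)^{-2}/|\ell_k|.$$
These probabilities are summable. Hence $|a_k\cdot\Phi_j-\ell_j|\ge c(jk)^{-2}$ for all $j\ne k$, almost surely. At $a=a_k$, the sum over $j\neq k$ in (S.7) is then $O(1+n(a_k)\log(k\,n(a_k)+1))=o(|a_k|^2)$. Since $Q_k(a_k)\ge Q(a_k)/2$, this proves (iv). ∎

### A.6 Spectral Synthesis

Fix atoms satisfying Lemma 4 whose features are dense in $\mathbb R^D$, as holds almost surely. Subscripts now indicate the noise variance.

For $\chi\in L^2(f_v)$ and $t>0$, let $\chi_t$ be the conditional expectation of $\chi(X)$ given $X+\sqrt t\,\varepsilon'$, where $\varepsilon'$ is an independent standard normal vector. The map $\chi\mapsto\chi_t$ is a contraction into $L^2(f_{v+t})$. It multiplies transforms by $e^{t\,s\cdot s/2}$, and so sends scores to scores.

**Lemma 5.** *If $\chi\perp\mathcal G_v$, then $\chi_t\in\mathcal T_{v+t}$ for every $t>0$.*

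*Proof.* We complexify the spaces and put $\eta=t/10$. Call an entire function $G$ *admissible with constant $C$* if
$$|G(a+ib)|\le C\exp(A|a|^2-\eta|b|^2),\qquad A=V+9\eta .$$
Fourier inversion along $a=x/(2A)$ shows that $G$ is the Laplace transform of a function bounded by $C'Ce^{-|x|^2/(4A)}$. Since $A<V+t$, Lemma 4(ii) shows that $G=\hat g$ for some $g\in L^2(f_{v+t})$ with $\|g\|\le C''C$. We identify $G$ with $g$.

The exponentials span a dense subspace. Hence uniformly admissible functions that converge pointwise also converge weakly.

*Step 1: $\mathcal T_{v+t}$ contains $M_{v+t}(s)p(s)e^{s\cdot y}$ for all polynomials $p$ and all $y\in\mathbb R^D$.* The score for $J_k$ has the transform
$$M_{v+t}(s)\,\frac{e^{s\cdot\Phi_k}-1}{1-J_k+J_ke^{s\cdot\Phi_k}} .$$
Choose $k\to\infty$ along a subsequence with $\Phi_k\to y$. The denominator cancels a factor of $M_{v+t}$, so these functions are uniformly admissible by Lemma 4(i). They converge to $M_{v+t}(s)(e^{s\cdot y}-1)$, which therefore lies in $\mathcal T_{v+t}$.

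The constant function has the transform $M_{v+t}$, and lies in $\mathcal T_{v+t}$ by definition. Difference quotients in $y$ are also uniformly admissible, and they give the polynomial factors.

*Step 2: the values of $\hat\chi$ on the zeros.* For $k\le r$, $\hat\chi$ vanishes on $\mathcal Z_k$. For $k>r$, the functional $\langle\chi,\cdot\rangle$ on $\mathcal E_k$ vanishes on the kernel of $\langle S_k,\cdot\rangle$. So there is a real $\delta_k$ with $\hat\chi=\delta_k\cdot\hat S_k$ on $\mathcal Z_k$. Let $L_k(s)=s\cdot\delta\Phi_k-\delta\ell_k$ be the corresponding function in (S.5).

Evaluate at the points $s=a_k+ib$ of $\mathcal Z_k$ given by
$$b=\pi\Phi_k/|\Phi_k|^2+b',\qquad b'\perp\Phi_k,\qquad|b'|\le1.$$
Here $|b|^2=o(|a_k|^2)$. By (S.4), (S.5) and Lemma 4(i) and (iv),
$$|L_k(s)|\le\exp\{V|a_k|^2/2+o(|a_k|^2)\}.$$
The imaginary parts of these values determine $\delta\Phi_k$, and the real part then determines $\delta\ell_k$. Solving costs only a factor polynomial in $|a_k|$. Thus
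$$|\delta\Phi_k|+|\delta\ell_k|\le\exp\{V|a_k|^2/2+o(|a_k|^2)\}. \tag{S.8}$$

*Step 3: a Mittag-Leffler subtraction.* For $k>r$, put $n_k=\lceil(V+\eta)\ell_k^+/|\Phi_k|^2\rceil$ and
$$R_k(s)=(-1)^{n_k}M_v(s)L_k(s)\,\frac{e^{(n_k+1)u_k(s)}}{1+e^{u_k(s)}} .$$
This function is entire. We have
$$\delta_k\cdot\hat S_k=M_v\Big\{L_k\frac{e^{u_k}}{1+e^{u_k}}+\text{const}\Big\}.$$
Expanding the fraction as a finite geometric series shows that $R_k-\delta_k\cdot\hat S_k$ is $M_v$ times a finite sum of terms $p(s)e^{s\cdot y}$. This has three consequences:

- $R_k=\hat\chi$ on $\mathcal Z_k$;
- $R_k=0$ on $\mathcal Z_j$ for $j\ne k$;
- $e^{t\,s\cdot s/2}R_k\in\mathcal T_{v+t}$, by Step 1.

Bounding each remaining factor of $Q$ by its value at $a$ gives
$$|R_k(s)|\le|L_k(s)|\,M_v(a)\,e^{-v|b|^2/2}\,e^{n_k\mathrm{Re}\,u_k(s)}.$$
When $\ell_k>0$, which excludes only finitely many $k$,
$$n_k\mathrm{Re}\,u_k\le(V+\eta)(a\cdot a_k-|a_k|^2)+|\Phi_k||a|+\ell_k\le\tfrac12(V+\eta)(|a|^2-|a_k|^2)+|\Phi_k||a|+\ell_k .$$
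Note that $|\Phi_k|^2+\ell_k=o(|a_k|^2)$. Combining these bounds with (S.8), we obtain, for all $k>r$,
$$|R_k(s)|\le Ce^{-\eta|a_k|^2/4}\,e^{(V+\eta)|a|^2}.$$
The functions $e^{t\,s\cdot s/2}R_k$ are thus admissible with summable constants. Their sum belongs to $\mathcal T_{v+t}$.

*Step 4: division and dilation.* The entire function $W=\hat\chi-\sum_{k>r}R_k$ vanishes on every $\mathcal Z_k$, and $|W(s)|\le Ce^{(V+\eta)|a|^2}$. The zero hyperplanes of $M_v$ are locally finite, distinct and simple. Hence $F=W/M_v$ is entire.

Apply the sub-mean inequality for $\log|F|$ on the disc of Lemma 4(iii). This gives
$$\log|F(s)|\le(V/2+2\eta)|a|^2+v|b|^2/2+C .$$
For $z$ in a sufficiently thin complex neighbourhood of $[0,1]$, it follows that
$$\log|F(zs)|\le(V/2+3\eta)|a|^2+(v/2+\eta)|b|^2+C .$$
Together with Lemma 4(i), this shows that $G_z(s)=M_{v+t}(s)F(zs)$ is admissible, uniformly in $z$.

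The map $z\mapsto G_z$ is bounded in $L^2(f_{v+t})$ and holomorphic when tested against each exponential. It is therefore holomorphic as a Hilbert space valued map. Its Taylor coefficients at $z=0$ are $M_{v+t}$ times polynomials, so they lie in $\mathcal T_{v+t}$ by Step 1. Analytic continuation gives $G_1\in\mathcal T_{v+t}$. Finally,
$$\widehat{\chi_t}=e^{t\,s\cdot s/2}\hat\chi=G_1+\sum_{k>r}e^{t\,s\cdot s/2}R_k .\qquad∎$$

**Lemma 6.** *Under either assumption on $v$ in Theorem 4, the components of $\tilde S$ almost surely lie in $\overline{\mathcal G}$.*

*Proof.* Let $S^*$ be the projection of $S$ on $\overline{\mathcal G}_v$, and put $\mathcal I^*(v)=\mathbb E_\vartheta S^*S^{*\top}$. Since $\mathcal G_v\perp\mathcal T_v$, we have $\mathcal I^*(v)\preceq\mathcal I(v)$.

For any direction $\delta$, Lemma 5 applies to $\chi=\delta\cdot(S-S^*)$. So the distance from the score $(\delta\cdot S)_t$ to $\mathcal T_{v+t}$ is at most $\|(\delta\cdot S^*)_t\|\le\|\delta\cdot S^*\|$. Therefore
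$$\mathcal I(v+t)\preceq\mathcal I^*(v)\preceq\mathcal I(v)\qquad\text{for all }v,t>0 .$$

For fixed atoms, $\mathrm{tr}\,\mathcal I(v)$ is thus non-increasing and has at most countably many discontinuities. At every point of right-continuity, $\mathcal I^*=\mathcal I$. Since $S^*$ is also the projection of $\tilde S$ on $\overline{\mathcal G}_v$, this forces $\tilde S=S^*$. An independent non-atomic $v$ avoids the discontinuities almost surely.

For a fixed known $v$, take any continuity point of the monotone function $v\mapsto\mathbb E\arctan\mathrm{tr}\,\mathcal I(v)$, where the expectation is over the atoms. At such a point, $\mathrm{tr}\,\mathcal I$ is almost surely right-continuous. ∎

### A.7 Proof of Theorem 4 and Corollary 5

By Lemmas 3 and 6, there are statistics $\hat T_N$ satisfying (S.6). By Doob's theorem, there are positive definite statistics $\hat{\mathcal I}_N\to\mathcal I_\vartheta$ in $\mathbb P$-probability. The law
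$$\nu_N=\mathcal N(\hat T_N,\hat{\mathcal I}_N^{-1}/N)$$
depends only on the data. Its total variation distance from the normal law in (5) tends to zero in $\mathbb P$-probability. It remains to compare the posterior with $\nu_N$.

Fix $m>r$, and let $\mathcal F_m$ be generated by $v$ and the atoms after the $m$-th. By (1), given $\mathcal F_m$, the first $m$ atoms have a positive continuous prior density near their true value. Their model is differentiable in quadratic mean, and its information matrix is invertible by Lemma 2. It is therefore identifiable at the truth within a small closed ball.

Compactness and $L^1$-continuity give uniformly consistent tests of the truth against the complement, within that ball, of any smaller ball. By Doob's theorem, the conditional posterior concentrates on the ball for almost every truth. These are the hypotheses of the parametric Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). Taking the marginal of $T$, it gives
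$$\Big\|\Pi(T\in\cdot\mid\mathbf X,\mathcal F_m)-\mathcal N\Big(T+\frac1N\sum_ng_m(X_n),\ \frac1N\mathcal I_m^{-1}\Big)\Big\|_{TV}\to0$$
in $\mathbb P$-probability. Here $g_m$ and $\mathcal I_m$ are defined as in Section 4.1, using only the nuisance scores $S_{r+1},\dots,S_m$.

As $m\to\infty$, the projections converge. Thus $\mathcal I_m\to\mathcal I_\vartheta$ and $g_m\to g_\vartheta$ in $L^2(f_\vartheta)$. Also,
$$\mathbb E_\vartheta\Big|N^{-1/2}\sum_n(g_m-g_\vartheta)(X_n)\Big|^2=\|g_m-g_\vartheta\|^2$$
for every $N$. Bounded convergence over $\vartheta$ now yields
$$\lim_{m\to\infty}\limsup_{N\to\infty}\mathbb E\big\|\Pi(T\in\cdot\mid\mathbf X,\mathcal F_m)-\nu_N\big\|_{TV}=0 .$$

The actual posterior is the conditional expectation, given $\mathbf X$, of $\Pi(T\in\cdot\mid\mathbf X,\mathcal F_m)$. Since $\nu_N$ depends only on $\mathbf X$, Jensen's inequality gives
$$\mathbb E\|\Pi(T\in\cdot\mid\mathbf X)-\nu_N\|_{TV}\le\mathbb E\|\Pi(T\in\cdot\mid\mathbf X,\mathcal F_m)-\nu_N\|_{TV}$$
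for every $m$. This proves (5).

By (5), the posterior quantiles agree with those of the normal law up to $o_{\mathbb P}(N^{-1/2})$. The central limit theorem for $g_\vartheta$ then gives (6). ∎

For Corollary 5, let $\tau_K=\sum_{k>K}J_k$. By (S.3), $\log\tau_K\sim-K/\lambda$, so $N\tau_{K_N}\to0$ almost surely. Couple the full and truncated models using the same atoms, indicators and noise. Their observations differ with probability at most $\mathbb E\min(1,N\tau_{K_N})$, which tends to zero.

Hence the two joint laws of $(T,\mathbf X)$ merge in total variation. The expected total variation distance between the two posteriors of $T$ is at most twice the distance between these joint laws. The corollary follows from Theorem 4. ∎
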